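# Simple Decrease and the Critical Parameter of the Shi–Shen Line Search for Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Armijo rule of Shi and Shen has a relaxation parameter $\mu\in[0,2)$ and was reported to work better as $\mu$ grows. We determine what happens at and beyond $\mu=2$ when the Lipschitz estimate is the largest of the last $M$ secant quotients. At $\mu=2$, the first trial step is accepted whenever it does not increase the objective. The method still converges on convex functions with a Lipschitz gradient and a bounded level set, for directions with the usual angle property. For gradient directions, we find the exact order of the worst-case iteration count over all dimensions. For fixed $M$ and strongly convex functions of large condition number $\kappa$, it is $\kappa^{3/2}\log(1/\varepsilon)$ for the long Barzilai–Borwein step and $\kappa\log\kappa\,\log(1/\varepsilon)$ for the short and geometric-mean steps. In the same setting, with a fixed positive Armijo constant and $\mu$ in a bounded range, guaranteed convergence gives way to cycling at $\mu=2+\Theta(\kappa^{-2})$ and $\mu=2+\Theta(\kappa^{-3/2})$, respectively.

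**Key Words.** Convex optimization, inexact line search, simple decrease, Barzilai–Borwein method, worst-case complexity.

## 1. Introduction

Consider the problem of minimizing a differentiable function $f:R^n\to R$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=1,2,\ldots. \tag{1}$$

We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $\delta_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. The minimum value is $f^*$, and $e_k=f_k-f^*$. All directions $d_k\ne0$ are assumed to have the angle property

$$-g_k^Td_k\ge\eta_0\|g_k\|\,\|d_k\|,\qquad \eta_0\in(0,1]. \tag{2}$$

Shi and Shen (Ref. 1) relaxed the Armijo rule (Ref. 2) as follows. Given an estimate $L_k>0$ of the Lipschitz constant of the gradient, put $s_k=-g_k^Td_k/(L_k\|d_k\|^2)$. Then $\alpha_k$ is the first of $s_k,\beta s_k,\beta^2s_k,\ldots$ that satisfies

$$f(x_k+\alpha d_k)-f_k\le\sigma\alpha\left[g_k^Td_k+(1/2)\alpha\mu L_k\|d_k\|^2\right]. \tag{3}$$

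They proposed to take for $L_k$ the latest value, or the largest of the last $M$ values, of one of the quotients

$$Q_1(\delta,y)=\frac{\delta^Ty}{\|\delta\|^2},\qquad Q_2(\delta,y)=\frac{\|y\|}{\|\delta\|},\qquad Q_3(\delta,y)=\frac{\|y\|^2}{\delta^Ty}. \tag{4}$$

The reciprocals of $Q_1$ and $Q_3$ are the long and short Barzilai–Borwein (BB) steps (Ref. 3), and $Q_2$ is the geometric mean of $Q_1$ and $Q_3$.

The experiments in Ref. 1 improve as $\mu$ increases. However, the decrease guaranteed there is proportional to $\sigma(2-\mu)$, and the analysis stops short of $\mu=2$. We ask how large $\mu$ can really be. At $\mu=2$, the first trial step has to give only simple decrease, $f(x_k+s_kd_k)\le f_k$. For $\mu>2$, it may increase $f$.

Simple decrease is the standard example of an inadequate line-search test (Ref. 4, Section 3.1), although it suffices in pattern search, where the iterates lie on a lattice (Ref. 5). Nonmonotone line searches keep a sufficient-decrease term. They measure it from a reference value (Refs. 6–8) or offset it by a summable sequence (Ref. 9). Without a line search, the BB method converges on strictly convex quadratics (Ref. 10; see Ref. 11 for the sharp asymptotic rate), but it can cycle on strongly convex functions (Ref. 12). Convergence can then be restored by capping the step length (Ref. 12), or by damping the stepsize and limiting its growth (Refs. 13–16). The rule (3) with $\mu\ge2$ places none of these safeguards on the first trial step, and we know of no earlier analysis of it.

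We show that, on smooth convex functions, secant trial steps make sufficient decrease unnecessary. We also find what its removal costs. Table 1 gives the results for $d_k=-g_k$. Here $L$ is the Lipschitz constant, $m$ is the modulus of strong convexity, $D$ bounds the diameter of the initial level set, $\kappa=L/m$, and $K=LD^2/\varepsilon$.

**Table 1.** Exact worst-case orders over all dimensions, for large $\kappa$ and $K$. In the last row, $\mu$ is bounded and $M$ is at most a small multiple of $\kappa$.

| | $Q_1$ | $Q_2$, $Q_3$ |
|---|---|---|
| $\mu=2$, convex: iterations until $e_k\le\varepsilon$ | $K(1+K/M)$ | $K(1+(\log K)/M)$ |
| $\mu=2$, strongly convex: iterations until $e_k\le\varepsilon e_1$, $\varepsilon\le1/2$ | $\kappa(1+\sqrt\kappa/M)\log(1/\varepsilon)$ | $\kappa(1+(\log\kappa)/M)\log(1/\varepsilon)$ |
| Strongly convex: critical value of $\sigma(\mu-2)$ | $M/\kappa^2$ | $M/\kappa^{3/2}$ |

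Section 2 states the algorithm. Section 3 proves global convergence, and Section 4 proves the convergence guarantees in Table 1. Section 5 constructs the matching examples, and Section 6 concludes.

## 2. Line-Search Rule

The following assumptions are used as indicated.

(H1) The function $f$ is convex on $R^n$, its gradient is $L$-Lipschitz, and $0<L_1\le L$.

(H2) The level set $\{x\mid f(x)\le f_1\}$ has diameter at most $D<\infty$.

(H3) The function $f$ is $m$-strongly convex, with $0<m\le L_1$.

(H4) We have $d_k=-g_k$ for all $k$, and the quotient is $Q_2$ or $Q_3$.

The conditions on $L_1$ can always be met by enlarging $L$ and reducing $m$. When (H3) is not assumed, we set $m=0$.

**Algorithm A.**

Step 0. Choose $\sigma\in[0,1/2)$, $\beta\in(0,1)$, $\mu\ge0$, an integer $M\ge1$, a quotient $Q$ from (4), $x_1$, and $L_1$. Set $k:=1$.

Step 1. Stop if $g_k=0$. Otherwise, choose $d_k$ satisfying (2).

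Step 2. Find $\alpha_k$ by the rule (3), and define $x_{k+1}$ by (1).

Step 3. Put $\ell_k=Q(\delta_k,y_k)$ if $y_k\ne0$, and $\ell_k=L_k$ otherwise. Put
$$L_{k+1}=\max\{\ell_j\mid j\ge1,\ k-M<j\le k\}.$$

Step 4. Increase $k$ by one and return to Step 1.

In Sections 2–4, we suppose that the algorithm does not stop. Under (H1), we have $\|y_k\|^2\le L\delta_k^Ty_k$. Thus $Q_1>0$ and $m\le Q_1\le Q_2\le Q_3\le L$ whenever $y_k\ne0$, and $m\le L_k\le L$ for all $k$. We also use the standard inequalities

$$2me_k\le\|g_k\|^2\le2Le_k.$$

Define

$$\Gamma=L/\beta,\qquad \tau=\sigma\max\{\mu/2-1,0\},\qquad \Delta_k=f_k-f_{k+1},$$

$$E_k=-g_k^T\delta_k,\qquad \lambda_k=E_k/\|\delta_k\|^2=L_ks_k/\alpha_k,\qquad a_k=Q_1(\delta_k,y_k).$$

By (2),

$$\eta_0^2\|g_k\|^2\le\lambda_kE_k=\lambda_k^2\|\delta_k\|^2\le\|g_k\|^2. \tag{5}$$

**Lemma 2.1.** Assume (H1). Each line search terminates, and

$$L_k\le\lambda_k\le\Gamma,\qquad \Delta_k\ge-\tau E_k, \tag{6}$$

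$$\Delta_k/\|\delta_k\|^2\ge\lambda_k-a_k+\max\{a_k^2/(2\Gamma),\,m/2\}. \tag{7}$$

**Proof.** The right side of (3) equals $\sigma[1-\mu\alpha/(2s_k)]\alpha g_k^Td_k$. For $\alpha\le s_k$, it lies between $\alpha g_k^Td_k/2$ and $-\tau\alpha g_k^Td_k$. By the descent lemma, every trial with $\alpha\le-g_k^Td_k/(L\|d_k\|^2)$ is accepted. Hence either $\lambda_k=L_k$ or $\beta\lambda_k<L$, and (6) follows.

Smoothness and convexity give

$$\Delta_k+g_{k+1}^T\delta_k\ge\max\{\|y_k\|^2/(2L),\,m\|\delta_k\|^2/2\}.$$

Since $g_{k+1}^T\delta_k=(a_k-\lambda_k)\|\delta_k\|^2$ and $\|y_k\|\ge a_k\|\delta_k\|$, we obtain (7). □

**Remark 2.1.** The case $\tau=0$ covers all $\mu\le2$. It also covers $\sigma=0$, where every trial is tested for simple decrease only.

## 3. Global Convergence Analysis

Call the index $k$ *productive* if

$$\Delta_k\ge\lambda_kE_k/(4\Gamma), \tag{8}$$

and *idle* otherwise. The next lemma shows that an idle step reveals curvature larger than $\lambda_k$.

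**Lemma 3.1.** Assume (H1). If $k$ is idle, then $a_k>\lambda_k$ and

$$1/\lambda_k-1/a_k\ge1/(4\Gamma),\qquad a_k-\lambda_k\ge m/4. \tag{9}$$

**Proof.** By (7),

$$\lambda_k^2/(4\Gamma)>\lambda_k-a_k+\max\{a_k^2/(2\Gamma),\,m/2\}.$$

The function $a-a^2/(2\Gamma)$ increases on $[0,\Gamma]$. If $a_k\le\lambda_k$, the right side would therefore be at least $\lambda_k^2/(2\Gamma)$, which is impossible. So $a_k>\lambda_k$. Replacing the left side by $a_k^2/(4\Gamma)$, we get

$$a_k-\lambda_k>\max\{a_k^2/(4\Gamma),\,m/4\},$$

which implies (9). □

Divide the idle indices into *chains*, by putting two consecutive idle indices in the same chain if they differ by at most $M$.

**Lemma 3.2.** Assume (H1), and let $j$ belong to a chain.

(i) The chain has at most $4\Gamma/\lambda_j$ members from $j$ on. In particular, it has a last member $j^*$, which is followed by $M$ productive indices.

(ii) We have $L_j\le\lambda_j<L_{j+1}\le\cdots\le L_{j^*+1}$.

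(iii) Under (H3), the chain has at most $8\sqrt{\Gamma/m}$ members.

**Proof.** For each member $i$, we have $\ell_i\ge a_i>\lambda_i\ge L_i$. So $\ell_i$ exceeds all quotients stored at iteration $i$, and

$$L_k=\max\{\ell_i,\ldots,\ell_{k-1}\},\qquad i<k\le i+M.$$

Thus $L_k$ does not decrease on this range, and the next member $i'$, if there is one, satisfies $\lambda_{i'}\ge a_i$. By (9), $1/\lambda$ falls by at least $1/(4\Gamma)$ from each member to the next. It stays at least $1/\Gamma$. This proves (i) and (ii).

Under (H3), the $r$th member has $\lambda\ge rm/4$ by (9). So at most $4\sqrt{\Gamma/m}$ members have $\lambda\le\sqrt{m\Gamma}$. By (i), the same bound holds for the number of other members. □

**Theorem 3.1.** Assume (H1), (H2), and $\tau=0$. Then, for each quotient and each $M$, we have $f_k\to f^*$ and $g_k\to0$.

**Proof.** The sequence $\{f_k\}$ is nonincreasing and bounded below. By Lemma 3.2, there are infinitely many productive indices. By (5) and (8), $g_k\to0$ along them. Convexity gives $e_k\le D\|g_k\|$, so the monotone sequence $\{e_k\}$ tends to zero. Finally, $\|g_k\|^2\le2Le_k$. □

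**Remark 3.1.** Neither the secant estimate nor convexity can be omitted at $\mu=2$. For $f(x)=x^2/2$ and $L_k\equiv1/2$, the rule accepts $x_{k+1}=-x_k$ forever.

For a nonconvex example, we borrow the secant cycle of Ref. 12. Let $a=\sqrt5-1$ and $b=\sqrt5+3$. Take the Hermite polynomial of degree at most 7 that vanishes at $\pm a,\pm b$ and has slopes $\pm(\sqrt5+1)$ at $\pm a$ and $\pm b$ at $\pm b$. Add $(x^2-a^2)^2(x^2-b^2)^2$ to make it coercive. With $M=1$, $x_1=-a$, and $L_1=1/2$, every first trial is accepted, and the iterates repeat $-a,b,a,-b$.

## 4. Convergence Rate

In this section, $c$ and $C$ denote positive constants that depend only on $\beta$ and $\eta_0$. Let $T(\varepsilon)$ be the number of indices $k$ with $e_k>\varepsilon$.

**Theorem 4.1.** Assume (H1) and $\tau=0$.

(a) If (H2) holds and $K=LD^2/\varepsilon\ge2$, then

$$T(\varepsilon)\le CK(1+\psi/M), \tag{10}$$

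with $\psi=K$. Under (H4), we may take $\psi=\log K$.

(b) If (H3) holds, $\kappa\ge2$, and $0<\varepsilon\le1/2$, then

$$T(\varepsilon e_1)\le C\kappa(1+\psi/M)\log(1/\varepsilon), \tag{11}$$

with $\psi=\sqrt\kappa$. Under (H4), we may take $\psi=\log\kappa$.

**Proof.** Fix $t>0$ such that the interval of indices $I=\{k\mid t<e_k\le2t\}$ is nonempty. Put $R=\Gamma D^2/t$ in case (a), and $R=\Gamma/m$ in case (b). Then $R\ge2$; in case (a), this follows from $e_1\le LD^2/2$. For $k\in I$,

$$\Gamma t/R\le\|g_k\|^2\le4\Gamma t,\qquad \lambda_k\ge\eta_0\Gamma/R. \tag{12}$$

In case (a), we used $e_k\le D\|g_k\|$, $\|\delta_k\|\le D$, and (5). In case (b), we used $\|g_k\|^2\ge2me_k$ and $\lambda_k\ge m$.

Each productive index in $I$ reduces $f$ by at least $\eta_0^2t/(4R)$. So their number $p$ is at most $8R/\eta_0^2$, and at most $1+p/M$ chains meet $I$. By Lemma 3.2, each chain has at most $4R/\eta_0$ members in $I$ in case (a), and at most $8\sqrt R$ in case (b). Hence, respectively,

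$$|I|\le CR(1+R/M),\qquad |I|\le CR(1+\sqrt R/M). \tag{13}$$

Now assume (H4), so that we can take $\eta_0=1$. Suppose that a chain has at least two members in $I$. Let $j$ be the first and $j'$ the last of them. For $j<k<j'$, put

$$u=L_{k+1}/L_k\ge1,\qquad \rho=\|g_{k+1}\|/\|g_k\|.$$

We have $\|y_k\|\le L_{k+1}\|\delta_k\|\le u\|g_k\|$, so $\rho\le1+u\le2u^2$. If $k$ is idle, then $a_k>\lambda_k$ means that $g_{k+1}^Tg_k<0$. In that case, $u^2\ge1+\rho^2\ge2\rho$.

Thus $W_k=L_k^2/\|g_k\|$ is multiplied by at least 2 at each idle index, and by at least $1/2$ at each productive one. By (12) and Lemma 3.2(ii),

$$W_{j'}/W_{j+1}\le2R^{5/2}.$$

So the number of idle indices in $[j,j']$ exceeds the number of productive ones by at most $3+3\log_2R$. Summing over chains gives

$$|I|\le2p+(1+p/M)(3+3\log_2R)\le CR(1+(\log R)/M). \tag{14}$$

For (a), sum (13) or (14) over $t=2^i\varepsilon$, $i\ge0$, where $R=2^{-i}K/\beta$. For (b), sum over $t=2^i\varepsilon e_1<e_1$. □

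These bounds are uniform in $\mu\in[0,2]$ and in $\sigma$. We next allow $f$ to increase.

**Theorem 4.2.** Assume (H1), (H3), and $M\le\kappa$. There is $c>0$ such that $\{x_k\}$ converges R-linearly to the minimizer if

$$\tau\le cM/\kappa^2.$$

Under (H4), it suffices that $\tau\le cM/\kappa^{3/2}$.

**Proof.** Put $R=\Gamma/m$. For small $c$, either hypothesis gives $\tau\le1/(8\sqrt R)$. For $\lambda\in[m,\Gamma]$, define

$$\pi(\lambda)=\min\{\lambda/m,\,\Gamma/\lambda\}\in[1,\sqrt R].$$

We claim that

$$E_k\le16\pi(\lambda_k)e_k. \tag{15}$$

If $\lambda_k\ge\sqrt{m\Gamma}$, this follows from $\lambda_kE_k\le2\Gamma e_k$. Otherwise, strong convexity gives $\|\delta_k\|^2\le4(e_k+e_{k+1})/m$. By (6),

$$E_k\le(4\lambda_k/m)(2e_k+\tau E_k)\le8(\lambda_k/m)e_k+E_k/2,$$

which proves (15).

Consider a chain with first member $j$ and last member $j^*$. Productive steps do not increase $f$. So (6), (15), and Lemma 3.2(iii) give

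$$e_k\le\exp(128\tau R)\,e_j,\qquad j\le k\le j^*+1. \tag{16}$$

Under (H4), we improve this bound at $k=j^*+1$. Divide the chain into groups. A group starts at the first unused member $i$ and contains all later members with $\lambda\le1.2\lambda_i$. Let $i'$ be its last member. For $i\le k<i'$, Lemma 3.2(ii) gives

$$\lambda_k\ge\lambda_i,\qquad \|y_k\|/\|\delta_k\|\le L_{i'}\le1.2\lambda_i.$$

We expand $\|g_{k+1}\|^2$ and use convexity, a device taken from Refs. 13–14. Since $g_k=-\lambda_k\delta_k$, $a_k\ge0$, and $a_k\|\delta_k\|^2\ge E_k-\Delta_k$,

$$\begin{aligned}\|g_{k+1}\|^2-\|g_k\|^2&=\|y_k\|^2-2\lambda_ka_k\|\delta_k\|^2\\&\le\lambda_i(1.5\lambda_k-2a_k)\|\delta_k\|^2\\&\le\lambda_i(2\Delta_k-E_k/2).\end{aligned}$$

Sum over $i\le k<i'$, and use $\|g_i\|^2=\lambda_iE_i$ and $\|g_{i'}\|^2\ge\lambda_iE_{i'}$. This gives

$$\sum_{k=i}^{i'}E_k\le2E_i+4e_i\le36\pi(\lambda_i)e_i.$$

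Hence $e_{i'+1}\le\exp(36\tau\pi(\lambda_i))e_i$. The values $\lambda_i$ of successive groups grow by factors greater than 1.2. Summing a geometric series on each side of $\sqrt{m\Gamma}$ gives $\sum\pi(\lambda_i)\le12\sqrt R$. Therefore,

$$e_{j^*+1}\le\exp(432\tau\sqrt R)\,e_j. \tag{17}$$

Choose $c$ so that the exponent in (16), or in (17) under (H4), is at most $\eta_0^2M/(4R)$. Each productive step multiplies $e_k$ by at most $\exp(-\eta_0^2/(2R))$. So the steps $j,\ldots,j^*+M$ together multiply it by at most $\exp(-\eta_0^2M/(4R))$.

These intervals of steps are disjoint and have length at most $(8\sqrt R+1)M$. The growth inside each is bounded by (16), and all other steps are productive. Thus $e_k\to0$ R-linearly, and strong convexity gives the assertion. □

## 5. Worst-Case Examples

In this section, $d_k=-g_k$ and $2\le\mu\le\bar\mu$, where $\bar\mu$ is any fixed number. The constants $c$ and $C$, and those in $O(\cdot)$, depend only on $\beta$ and $\bar\mu$.

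**Theorem 5.1.** Let $\mu=2$, $\sigma\in[0,1/2)$, and $M\ge1$.

(a) For each $K\ge C$, there are a problem satisfying (H1), (H2) and a tolerance $\varepsilon$ with $LD^2/\varepsilon=K$ such that

$$T(\varepsilon)\ge cK(1+\psi/M).$$

Here $\psi=K$ for $Q_1$, and $\psi=\log K$ for $Q_2,Q_3$.

(b) For each $\kappa\ge C$ and $\varepsilon\in(0,1/2]$, there is a problem satisfying (H1), (H3) with $L/m=\kappa$ such that

$$T(\varepsilon e_1)\ge c\kappa(1+\psi/M)\log(1/\varepsilon).$$

Here $\psi=\sqrt\kappa$ for $Q_1$, and $\psi=\log\kappa$ for $Q_2,Q_3$.

**Theorem 5.2.** Let $1\le M\le c\kappa$. Suppose that $\tau\ge CM/\kappa^2$ for $Q_1$, or that $\tau\ge CM/\kappa^{3/2}$ for $Q_2,Q_3$. Then there is a problem satisfying (H1), (H3) with $L/m=\kappa$ on which Algorithm A cycles through nonoptimal points. Its dimension is $O(\sqrt\kappa)$ for $Q_1$, and 8 for $Q_2,Q_3$.

### 5.1. General Construction

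The iterates will first visit points of a sphere without lowering $f$. One backtracking step then makes the stepsize very small. The next $M$ steps gain little and clear the memory, after which a long step starts the pattern again. We prescribe the data along this path and then interpolate them.

For points $X$ with prescribed values $\phi_X$ and gradients $v_X$, put

$$B(X,Y)=\phi_X-\phi_Y-v_Y^T(X-Y).$$

**Lemma 5.1.** Let $0\le m\le L/2$ and $L>0$. Suppose that a finite set of data satisfies

$$B(X,Y)\ge m\|X-Y\|^2+\|v_X-v_Y\|^2/L$$

for all pairs. Then some $m$-strongly convex function (convex, if $m=0$) with an $L$-Lipschitz gradient has these values and gradients.

**Proof.** By Theorem 4 of Taylor, Hendrickx, and Glineur (Ref. 17), such a function exists if and only if, for all pairs,

$$B(X,Y)\ge\frac{\|v_X-v_Y\|^2/L+m\|X-Y\|^2-2(m/L)(v_X-v_Y)^T(X-Y)}{2(1-m/L)}.$$

The denominator is at least 1, and $(v_X-v_Y)^T(X-Y)=B(X,Y)+B(Y,X)\ge0$. □

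Let $A$ be a large parameter, and put $q=1,\ 1/2,\ 1/4$ for $Q_1,Q_2,Q_3$, respectively. A *block* consists of unit vectors $z_1,\ldots,z_N$, $N\ge3$, and numbers

$$1=\gamma_1\le\cdots\le\gamma_{N-1}\le3\sqrt A,$$

such that, with $v_j=\gamma_j(z_j-z_{j+1})$, the following conditions hold.

(B1) $Q(z_{j+1}-z_j,\,v_{j+1}-v_j)=\gamma_{j+1}$ for $j\le N-2$.

(B2) $v_j^Tz_j\ge1/4$ and $v_j^T(z_j-z_i)\ge1/4$ for $j<N$ and $i\ne j$.

(B3) $z_1^Tz_2=1-q$, $z_1^Tz_i\ge0$ for all $i$, and $\|z_i-z_{i+1}\|\le2\|z_i-z_N\|$ for $i<N$.

Define

$$\omega=\min_{i<N}\|z_i-z_N\|^2,\qquad H_j=\gamma_j\|z_{j+1}-z_j\|^2,\qquad H=\sum_{j<N}H_j,\qquad h=M/A.$$

**Lemma 5.2.** There are constants $c_0,c_1\in(0,1/2)$, depending only on $\beta$ and $\bar\mu$, with the following property. For every block with $h\le c_1\omega$, each behavior below occurs on some problem that satisfies (H1), (H3) with $m=c_0$, $L=A/c_0$, and $L_1=1$.

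(i) If $\mu=2$, then, for any prescribed integer $b_0\ge0$,

$$e_{1+b(N+M+1)}=(1-48h)^b/8,\qquad 0\le b\le b_0.$$

(ii) If $\tau\ge6h/H$, the iterates cycle through nonoptimal points of $R^{2N+2}$.

**Proof.** Since $1/A\le h\le4c_1$, a small $c_1$ makes $h$ small and $A$ large.

*Step 1. One stage of the data.* Place the block in a space $V$ of dimension $N+1$, and let $w\in V$ be a unit vector orthogonal to all $z_j$. Let $z_j^+,v_j^+$ be the corresponding vectors in an orthogonal copy of $V$. Put

$$\begin{aligned}&\text{for (i):}&&\phi_j=1/8,&&\theta=\sqrt{1-48h};\\&\text{for (ii):}&&\phi_1=1/8,\quad\phi_{j+1}=\phi_j+6hH_j/H,&&\theta=1.\end{aligned}$$

In both cases, $\theta^2\phi_1=\phi_N-6h$. At $z_j$ we prescribe the value $\phi_j$ and the gradient $v_j$, where

$$v_N=2(z_N+w),\qquad \|v_N\|^2=8.$$

Let $\gamma_N=Q(\delta,y)$ for $\delta=z_N-z_{N-1}$ and $y=v_N+\gamma_{N-1}\delta$. Since $v_N^T\delta\ge0$, (B2) gives $\delta^Ty\ge\gamma_{N-1}\|\delta\|^2\ge1/4$. Also $\|y\|^2\le16+2\gamma_{N-1}^2\|\delta\|^2$. Using $Q_1\le Q\le Q_3$, we obtain

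$$\gamma_{N-1}\le\gamma_N\le64+6\sqrt A<A/2.$$

Let $\alpha$ be the largest number $\beta^j/\gamma_N$, $j\ge0$, that does not exceed $1/A$, and put $\alpha'=\alpha/\beta$. Then $\beta/A<\alpha\le1/A\le h$. Define

$$p_0=z_N-\alpha v_N,\qquad \bar p=z_N-\alpha'v_N,\qquad z'=\theta z_1^+.$$

The point $\bar p$ will be the last rejected trial. There we prescribe the value and gradient

$$\bar\phi=\phi_N+2\bar\mu\alpha',\qquad \bar v=2z_N-\left[2+\frac{\bar\mu+4}{1-\beta}\right]w,$$

so that $\bar v^Tv_N=-(2\bar\mu+8)/(1-\beta)$.

For $\nu\in[2/5,3/5]$, let $P(x)=(\nu/2)\|x-z'\|^2+\text{const}$, with $P(p_0)=\phi_N-4\alpha$. Its gradient $u=\nabla P(p_0)=\nu(z_N-z_1^+)+O(h)$ satisfies

$$u^Tv_N=2\nu+O(h),\qquad u^T\bar v=2\nu+O(h),\qquad \|u\|^2=2\nu^2+O(h). \tag{18}$$

Put $\Lambda=Q(p_0-z_N,\,u-v_N)$. By (18) and $Q\ge Q_1$, we have $\Lambda\ge1/(2\alpha)\ge A/2$. Define $p_{i+1}=p_i-\nabla P(p_i)/\Lambda$ for $0\le i<M$. Then

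$$p_i=z'+(1-\nu/\Lambda)^i(p_0-z')=p_0-t_iu,\qquad 0\le t_i\le2h.$$

At $p_0,\ldots,p_M$ we prescribe the values and gradients of $P$. Since $\|u\|\le1$,

$$P(p_M)\ge\phi_N-4\alpha-2h\ge\theta^2\phi_1. \tag{19}$$

The data at $z_1,\ldots,z_N,\bar p,p_0,\ldots,p_M$ form a *stage*.

*Step 2. Choice of $\nu$.* We want the step from $p_M$ to $z'$, where the gradient will be $\theta v_1^+$, to have quotient 1. For this step, $\delta=z_1^+-z_N+O(h)$ and $y=\theta v_1^++\nu\delta$. By (B3), up to errors $O(h)$,

$$\|\delta\|^2=2,\qquad \delta^Ty=2\nu+q,\qquad \|y\|^2=2\nu^2+2\nu q+2q.$$

So, up to $O(h)$, the quotient in the three cases equals

$$\nu+1/2,\qquad \sqrt{\nu^2+\nu/2+1/2},\qquad (8\nu^2+2\nu+2)/(8\nu+1).$$

Each expression is less than 1 at $\nu=2/5$ and greater than 1 at $\nu=3/5$. The exact quotient is continuous in $\nu$, because $\alpha$ does not depend on $\nu$. We fix $\nu$ so that it equals 1.

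*Step 3. Joining the stages.* For (i), take mutually orthogonal copies $V_0,\ldots,V_{b_0+1}$ of $V$. For $0\le b\le b_0$, place a stage with its block in $V_b$ and its vector $z_1^+$ in $V_{b+1}$. Multiply its points and gradients by the scale $\theta^b$, and its values by $\theta^{2b}$. For (ii), use two copies and two stages, each leading to the other. In both cases, add the origin, with value and gradient zero.

*Step 4. Interpolation.* We show that, for a constant $c_0>0$, all pairs satisfy

$$B(X,Y)\ge c_0\left(\|X-Y\|^2+\|v_X-v_Y\|^2/A\right). \tag{20}$$

Within one stage, we may take the scale to be 1. Let $\mathcal C=\{z_N,\bar p,p_0,\ldots,p_M\}$. Every point of $\mathcal C$ is within $O(h)$ of $z_N$, and its projection on the span of the block lies in the segment $[0,z_N]$. Its gradient is $O(1)$ and has projection $\xi z_N$ with $\xi\ge1/3$. In the whole stage, the values are $1/8+O(h)$ and the gradients are $O(\sqrt A)$.

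Case 1: $X,Y\in\mathcal C$. If both are points $p_i$, then $B=(\nu/2)\|X-Y\|^2$ and $v_X-v_Y=\nu(X-Y)$, so (20) holds. For the other pairs, it suffices to prove $B\ge c(\alpha+\|X-Y\|^2)$. Direct calculation gives

$$B(\bar p,z_N)=(2\bar\mu+8)\alpha',\qquad B(z_N,\bar p)\ge8\alpha',$$

$$B(p_0,z_N)=4\alpha,\qquad B(p_0,\bar p)=8\alpha'-4\alpha.$$

For $Y\in\{z_N,\bar p\}$, (18) and $2\nu-2\nu^2\ge12/25$ give

$$B(p_i,Y)\ge B(p_0,Y)+t_i(v_Y-u)^Tu\ge4\alpha+t_i/3,$$

while $\|p_i-Y\|=O(\alpha+t_i)$. For $X\in\{z_N,\bar p\}$,

$$B(X,p_i)=\phi_X-P(X)+(\nu/2)\|X-p_i\|^2.$$

By (18), $\phi_N-P(z_N)=(4-2\nu+O(h))\alpha$ and $\bar\phi-P(\bar p)\ge4\alpha-O(\alpha^2)$. Both are at least $2\alpha$, which settles this case.

Case 2: $Y=z_j$ with $j<N$, and $X\ne Y$ is in the same stage. The projection of $X$ on the span of the block is another $z_i$ or lies in $[0,z_N]$. So (B2) gives $B\ge1/4-O(h)$. The bracket in (20) is $O(1)$.

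Case 3: $Y\in\mathcal C$, and $X=z_i$ with $i<N$ is in the same stage. Put $d=\|z_i-z_N\|$, so that $h\le c_1d^2$. Then

$$B=\xi z_N^T(z_N-z_i)+O(h)=\xi d^2/2+O(h)\ge d^2/8.$$

By (B3), $\|v_i\|\le6\sqrt A\,d$. So the bracket in (20) is $O(d^2+h)=O(d^2)$.

Case 4: $X$ and $Y$ are in different stages, with scales $r_X$ and $r_Y$. The origin counts as a stage of scale zero. We claim that

$$v_Y^T(Y-X)\ge r_Y^2/4-O(h)(r_X^2+r_Y^2). \tag{21}$$

This is clear if $Y=0$. Suppose that $Y=r_Yz_j$ with $j<N$. The projection of $X$ on the space containing the block of $Y$ is $r_Y\rho z_1$, with $0\le\rho\le2h$. By (B2),

$$v_Y^T(Y-X)=r_Y^2\left[(1-\rho)v_j^Tz_j+\rho v_j^T(z_j-z_1)\right]\ge(1-2h)r_Y^2/4.$$

Suppose instead that $Y$ lies in the set $\mathcal C$ of its stage. Then $v_Y^TY\ge r_Y^2/4$. The component of $v_Y$ outside its own space is a nonpositive multiple of the vector $z_1$ of the next space. Also, $X$ is within $O(hr_X)$ of a point $r_Xz_i$ of its own block. Since $z_1^Tz_i\ge0$, we get $v_Y^TX\le O(hr_Xr_Y)$. This proves (21).

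It follows that $B\ge(1/8-O(h))(r_X^2+r_Y^2)$. The bracket in (20) is $O(r_X^2+r_Y^2)$.

Thus (20) holds, and Lemma 5.1 gives a function $f$ with minimizer 0 and $f^*=0$.

*Step 5. The run of the algorithm.* Start at $z_1$ with $L_1=1$. At $z_j$, $j<N$, the estimate is $\gamma_j$, by (B1) and the monotonicity of the $\gamma_j$. The first trial point is $z_{j+1}$. It is accepted because $\phi_{j+1}-\phi_j\le\tau H_j$.

At $z_N$, the estimate is $\gamma_N$. By convexity and the value at $\bar p$, every trial $\alpha''\ge\alpha'$ raises $f$ by at least $2\bar\mu\alpha''>8\tau\alpha''$, and is rejected. The trial $\alpha$ lowers $f$ by $\alpha\|v_N\|^2/2$ and is accepted.

The new quotient $\Lambda$ is the largest one stored during the next $M$ iterations. These lead to $p_1,\ldots,p_M$. Each step has quotient $\nu$, and is accepted at once because $\nu\le\Lambda$. At $p_M$, the estimate falls to $\nu$, so the first trial point is $z'$. It is accepted by (19).

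By Step 2, the estimate at $z'$ is 1, and all other stored quotients equal $\nu<1$. Scaling changes neither the quotients nor the tests. Hence the next stage is traversed in the same way. Each stage takes $N+M+1$ iterations, and (i) and (ii) follow. □

### 5.2. Three Blocks

For $\delta=z_{j+1}-z_j$ and $\delta'=z_{j+2}-z_{j+1}$, put

$$r=\gamma_j/\gamma_{j+1},\qquad \zeta=-\delta^T\delta'/\|\delta\|^2,\qquad \chi=\|\delta'\|^2/\|\delta\|^2.$$

Since $v_{j+1}-v_j=\gamma_{j+1}(r\delta-\delta')$, condition (B1) for $Q_1,Q_2,Q_3$ reads, respectively,

$$r+\zeta=1,\qquad r^2+2r\zeta+\chi=1,\qquad r^2+2r\zeta+\chi=r+\zeta>0. \tag{22}$$

**Example 5.1** (for $Q_1$). Let $J,S\ge1$ be integers and $N=J+S+1$. Put $\rho_j=0$ for $j\le J$, and $\rho_j=(1-1/S)/2$ for $J<j<N$. Choose unit vectors with $z_j^Tz_{j+1}=\rho_j$ and all other pairs orthogonal. They exist because this Gram matrix is diagonally dominant.

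Here $\zeta=(1-\rho_j-\rho_{j+1})/(2-2\rho_j)$, so (22) holds if we define

$$\gamma_{j+1}/\gamma_j=(2-2\rho_j)/(1-\rho_j+\rho_{j+1}).$$

This ratio equals 2 for $j<J$, lies in $[4/3,2]$ for $j=J$, and equals $1+1/S$ for $j>J$. Hence $2^{J-1}\le\gamma_j\le3\cdot2^J$ for $J\le j<N$. All squared distances between the points lie in $[1,2]$, so (B3) holds and $\omega\ge1$. Every expression in (B2) is at least $\gamma_j/2$, except possibly

$$v_j^T(z_j-z_{j-1})=\gamma_j/S,\qquad J+2\le j<N. \tag{23}$$

Choose $S=2^J\in(\sqrt A/2,\sqrt A]$. Then (23) is at least $1/2$. We obtain a block with $N\ge\sqrt A/2$ and $H\ge S^2/2\ge A/8$.

**Example 5.2** (for $Q_2,Q_3$). Let $N$ be the largest integer with $q^{-N}\le\sqrt A$. For orthonormal vectors $w_i,w_i'$, put

$$z_j=\sum_{i=1}^j\sqrt{q^{i-1}-q^i}\,w_i+\sqrt{q^j}\,w_j',\qquad \gamma_j=q^{1-j}.$$

Then $\|z_j\|=1$ and $z_i^Tz_j=1-q^i$ for $i<j$, which gives (B3). We have $r=\chi=q$ and $\zeta=q/2$, so (22) holds in both cases. Also $v_j^Tz_j=q$ and $v_j^Tz_i\le0$ for $i\ne j$, which gives (B2). This block has $N\ge c\log A$ and $\omega\ge A^{-1/2}$.

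**Example 5.3** (for $Q_2,Q_3$). Let $N=3$, $\gamma_2=\sqrt A$, and $r=A^{-1/2}$. Put $\chi=1-r-r^2$ for $Q_2$, and $\chi=1/2-r^2$ for $Q_3$. For large $A$, we have $2/5\le\chi\le1$. Choose unit vectors with

$$z_1^Tz_2=1-q,\qquad z_1^Tz_3=z_2^Tz_3=1-q\chi.$$

They exist because $2(1-q\chi)^2\le2-q$. The ratio of the squared step lengths is $\chi$, and $\zeta=1/2$. So (22) and (B3) hold. The expressions in (B2) are at least $q$ for $j=1$, and at least $q\chi\sqrt A$ for $j=2$. This block has $\omega\ge1/5$ and $H\ge\sqrt A/5$.

### 5.3. Proofs of the Theorems

**Proof of Theorem 5.2.** Put $A=c_0^2\kappa$. Use Example 5.1 for $Q_1$ and Example 5.3 for $Q_2,Q_3$. Since $\omega\ge1/5$, the condition $M\le c\kappa$ gives $h\le c_1\omega$. The number $6h/H$ is at most $48M/A^2$ in the first case and $30M/A^{3/2}$ in the second. Apply Lemma 5.2(ii). □

**Proof of Theorem 5.1.** We begin with (b). Suppose that $M\le\psi$, and put $A=c_0^2\kappa$. Use Example 5.1 for $Q_1$ and Example 5.2 for $Q_2,Q_3$. For large $\kappa$, we have $h\le c_1\omega$ and $N\ge c\psi$. Lemma 5.2(i) and the monotonicity of $e_k$ give

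$$T(\varepsilon e_1)\ge c(N+M+1)h^{-1}\log(1/\varepsilon)\ge cA(1+N/M)\log(1/\varepsilon). \tag{24}$$

If $M>\psi$, it suffices to prove $T(\varepsilon e_1)\ge c\kappa\log(1/\varepsilon)$. We use the classical zigzag orbit. Take $f(x)=x^TGx/2$ with $G=\operatorname{diag}(1,\kappa)$, and $L_1=(1+\kappa)/2$. By continuity, there is $x_1$ with $Q(g_1,Gg_1)=L_1$. Each step multiplies the two coordinates by $\pm(\kappa-1)/(\kappa+1)$. It is accepted and leaves the quotient unchanged. This proves (b).

In these strongly convex examples, (H2) holds with $D^2=8e_1/m$. The tolerance $e_1/2$ then gives $K=16\kappa$. This proves (a) for $Q_2$ and $Q_3$. It also proves (a) for $Q_1$ when $M\ge c_2K$, for any fixed $c_2>0$.

It remains to treat $Q_1$ with $M<c_2K$, where $c_2$ is small. Use the vectors of Example 5.1 with $J=1$ and $S=\lfloor A\rfloor$. Now $\gamma_j\le6$. All block conditions hold, except that (23) is only known to be at least $1/A$.

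In the proof of Lemma 5.2(i), these instances of (B2) are used only for the pairs $(X,Y)=(z_{j-1},z_j)$ in Case 2. Such a pair has equal values and bounded gradients. Hence, after reducing $c_0$, (20) holds for all pairs once the term $\|X-Y\|^2$ is deleted. Lemma 5.1 with $m=0$ gives a nonnegative convex interpolant.

Add $\max\{\|x\|-2,0\}^2$ to it. This changes none of the data, so Step 5 still applies. Now (H1) and (H2) hold with $L=A/c_0+2$ and $D=6$. Take $\varepsilon=e_1/2=1/16$, and choose $A$ so that $LD^2/\varepsilon=K$. For small $c_2$, we have $h\le c_1$. Since $N\ge A$, the count in (24) gives $T(\varepsilon)\ge cK(1+K/M)$. □

## 6. Conclusions

For smooth convex functions with a bounded level set, the endpoint $\mu=2$ of the Shi–Shen rule is admissible with each of their secant estimates. A step that gains too little raises the next curvature estimate, and this can happen only a limited number of times before progress resumes.

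With gradient directions, the cost depends on the quotient. For fixed $M$, the long BB step can need order $(LD^2/\varepsilon)^2$ iterations, while the other two steps lose only a logarithmic factor. On strongly convex functions, the usual order $\kappa\log(1/\varepsilon)$ is recovered exactly when $M$ is at least of order $\sqrt\kappa$ for the long step, or $\log\kappa$ for the other two. For fixed $M$ and $\sigma>0$, no fixed $\mu>2$ is safe for all condition numbers.

The results are sharp in order, but the constants have not been optimized. The slow examples use a dimension that grows with the number of iterations. The worst case in a fixed dimension remains open, as does the critical value of $\mu$ when $M$ exceeds a small multiple of $\kappa$.

## References

1. Shi, Z. J., and Shen, J., *New Inexact Line Search Method for Unconstrained Optimization*, Journal of Optimization Theory and Applications, Vol. 127, pp. 425–446, 2005.
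2. Armijo, L., *Minimization of Functions Having Lipschitz Continuous First Partial Derivatives*, Pacific Journal of Mathematics, Vol. 16, pp. 1–3, 1966.
3. Barzilai, J., and Borwein, J. M., *Two-Point Step Size Gradient Methods*, IMA Journal of Numerical Analysis, Vol. 8, pp. 141–148, 1988.
4. Nocedal, J., and Wright, S. J., *Numerical Optimization*, Springer, New York, NY, 1999.
5. Torczon, V., *On the Convergence of Pattern Search Algorithms*, SIAM Journal on Optimization, Vol. 7, pp. 1–25, 1997.
6. Grippo, L., Lampariello, F., and Lucidi, S., *A Nonmonotone Line Search Technique for Newton's Method*, SIAM Journal on Numerical Analysis, Vol. 23, pp. 707–716, 1986.
7. Raydan, M., *The Barzilai and Borwein Gradient Method for the Large Scale Unconstrained Minimization Problem*, SIAM Journal on Optimization, Vol. 7, pp. 26–33, 1997.
8. Zhang, H., and Hager, W. W., *A Nonmonotone Line Search Technique and Its Application to Unconstrained Optimization*, SIAM Journal on Optimization, Vol. 14, pp. 1043–1056, 2004.
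9. Li, D. H., and Fukushima, M., *A Derivative-Free Line Search and Global Convergence of Broyden-Like Method for Nonlinear Equations*, Optimization Methods and Software, Vol. 13, pp. 181–201, 2000.
10. Raydan, M., *On the Barzilai and Borwein Choice of Steplength for the Gradient Method*, IMA Journal of Numerical Analysis, Vol. 13, pp. 321–326, 1993.
11. Yang, S., and Yuan, Y. X., *The Sharp Worst-Case Asymptotic Rate of the Barzilai–Borwein Method in $\mathbb R^d$ and Hilbert Spaces*, arXiv:2608.07839, 2026.
12. Burdakov, O., Dai, Y. H., and Huang, N., *Stabilized Barzilai–Borwein Method*, Journal of Computational Mathematics, Vol. 37, pp. 916–936, 2019.
13. Malitsky, Y., and Mishchenko, K., *Adaptive Gradient Descent without Descent*, Proceedings of the 37th International Conference on Machine Learning, 2020.
14. Malitsky, Y., and Mishchenko, K., *Adaptive Proximal Gradient Method for Convex Optimization*, arXiv:2308.02261, 2023.
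15. Zhou, D., Ma, S., and Yang, J., *AdaBB: Adaptive Barzilai–Borwein Method for Convex Optimization*, arXiv:2401.08024, 2024.
16. Ou, H., and Themelis, A., *Safeguarding Adaptive Methods: Global Convergence of Barzilai–Borwein and Other Stepsize Choices*, arXiv:2404.09617, 2024.
17. Taylor, A. B., Hendrickx, J. M., and Glineur, F., *Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods*, Mathematical Programming, Vol. 161, pp. 307–345, 2017.
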